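# A Sharp Universal Contraction Rate for the Recurrent Random Neural Network

Claude

*Autonomous unpublished manuscript*

Each learning step in a recurrent random neural network begins by solving $n$ nonlinear signal flow equations. Gelenbe (1993) obtained a solution by applying Brouwer's theorem to a certain map. We show that in every open network (one in which excitation cannot circulate forever), this map, with saturation built in, is a contraction with constant $\theta=0.7569\ldots$ in an explicit metric. The constant is independent of size, weights, and inputs, and it is best possible. The solution is therefore unique even when neurons saturate. A randomized algorithm approximates it in a number of real-arithmetic operations that is linear in the size of the network, up to factors polylogarithmic in size, accuracy, and conditioning. For stable networks the same holds for the learning gradient, with a further polylogarithmic dependence on the stability margin.

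## 1 Introduction

A recurrent network that is trained through its equilibrium has to find that equilibrium again after every change of its weights. Learning can move the weights anywhere in their admissible range, so one wants a guarantee on this computation that holds uniformly over networks.

In the random neural network (Gelenbe 1989), the equilibrium is described by nonlinear signal flow equations. Gelenbe (1990) gave sufficient conditions for their solvability. Gelenbe and Schassberger (1992) and Gelenbe (1993) proved existence in general, by applying Brouwer's theorem to a map $G$ that acts on the inhibitory flows. Their uniqueness argument comes from the underlying Markov chain and applies when no neuron is saturated. The learning algorithm of Gelenbe (1993) solves the equations by relaxation, with no bound on the number of iterations.

Fourneau (1991) gave an iteration based on upper and lower bounds. The closest work to ours is that of Meini and Nesti (2017), who proved global linear convergence of a fixed-point iteration for the flow equations, and local quadratic convergence of Newton's method. To our knowledge, no rate bounded away from 1 uniformly over networks has been given. The recent algorithms for $\ell_1$-nonexpansive maps (Chen and Daskalakis 2026; Fan and Kim 2026) can also be applied, since $G$ is such a map (Lemma 1). They need a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$.

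Here we prove that $G$ is a contraction with one and the same constant for all open networks, saturated or not, and we determine the best constant (Theorem 1). Thus $O(\log(1/\varepsilon))$ evaluations, with an absolute implied constant, give the inhibitory flows to within $\varepsilon$ times the total inhibitory weight. We deduce that the equilibrium of an open network, and the learning gradient of a stable one, can be approximated in nearly linear time, with polylogarithmic dependence on conditioning (Theorem 2). The proofs are in the Appendix.

## 2 The Model and Its Signal Flow Equations

There are $n$ neurons. While its potential is positive, neuron $i$ fires at rate $r(i)>0$. It sends excitatory signals to neuron $j$ at rate $w^+(i,j)\ge0$ and inhibitory signals at rate $w^-(i,j)\geq 0$. Its remaining signals leave the network, so that

$$\sum_j\,[w^+(i,j)+w^-(i,j)]\le r(i).\tag{2.1}$$

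External excitation and inhibition arrive at rates $\Lambda(i)\ge0$ and $\lambda(i)\ge0$. Vectors are rows unless stated otherwise, and $\mathbf 1$ is a row or column of ones. Inequalities, powers, and absolute values of vectors are taken coordinatewise. Let $W^\pm$ be the weight matrices, and put

$$a_i=r(i)+\lambda(i),\qquad A=\operatorname{diag}(a)-W^+,\qquad S=\sum_{i,j}w^-(i,j).$$

By 2.1, $A\mathbf 1\ge W^-\mathbf 1\geq 0$.

We call the network *open* if $\operatorname{diag}(a)^{-1}W^+$ has spectral radius less than 1. Equivalently, from each neuron some excitatory path, possibly empty, reaches a neuron $i$ with $(A\mathbf 1)_i>0$. The existence proof of Gelenbe (1993) uses this condition when it sums a geometric series. It cannot be omitted from a uniqueness statement: two identical neurons that only excite each other, and have no inputs, admit a continuum of solutions.

For an open network, the geometric series gives $0\le(A+\Delta)^{-1}\le A^{-1}$ for every diagonal $\Delta\ge0$. We write $H$ for an upper bound on the row sums of $A^{-1}$. This is our measure of conditioning.

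The signal flow equations for $q\in[0,1]^n$ are

$$q_i=\min\{1,N(i)/D(i)\},\qquad N(i)=\Lambda(i)+(qW^+)_i,\qquad D(i)=a_i+(qW^-)_i.\tag{2.2}$$

Neuron $i$ is *saturated* if $q_i=1$. The network is *stable* if 2.2 has a solution with no saturated neuron. In that case, for a network without self-connections, the potentials have the stationary distribution $\prod_i(1-q_i)q_i^{k_i}$ (Gelenbe 1989).

The minimum in 2.2 expresses that a saturated neuron fires at rate $r(i)$. It has to be imposed inside the equations. For example, let $\Lambda(1)=2$, $r(1)=w^+(1,2)=1$, and $r(2)=4$, with all other rates zero. Then 2.2 gives $q=(1,1/4)$, whereas solving without the minimum and truncating afterward gives $(1,1/2)$.

Now freeze the internal inhibitory flows at a value $y\ge0$. By Lemma 1 below, the equations

$$q_i=\min\Big\{1,\frac{\Lambda(i)+(qW^+)_i}{a_i+y_i}\Big\}\tag{2.3}$$

have a unique solution $Q(y)\in[0,1]^n$. Define

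$$G(y)=Q(y)W^-.$$

When no neuron saturates, this is the map $G$ of Gelenbe (1993).

Let $t=0.27846\ldots$ be the root of $1+t+\ln t=0$, and set

$$p=1+t,\qquad \theta=e^{-t}=0.75694\ldots,\qquad d(y,y')=\big\|y^{1/p}-y'^{\,1/p}\big\|_p .$$

The definition of $t$ gives $\theta=et$ and $\theta^p=t^t$. Distances of this form go back to Matusita (1967).

**Theorem 1.** *For every open network, statements (a) and (b) hold.*

*(a) For all $y,y'\ge0$,*

$$d(G(y),G(y'))\le\theta\,d(y,y').$$

*(b) Equations 2.2 have exactly one solution $q^*$. Put $y^*=q^*W^-$, $y^{(0)}=0$, and $y^{(k+1)}=G(y^{(k)})$. Then $y^{(2k)}\le y^*\le y^{(2k+1)}$, and*

$$\|y^{(k)}-y^*\|_1\le pS\,\theta^k,\qquad \|Q(y^{(k)})-q^*\|_1\le pSH\,\theta^k.\tag{2.4}$$

*The constant is optimal in the following sense.*

*(c) For every $\theta'\in(0,\theta)$ there are a stable open network and a number $C>0$ such that $\|y^{(k)}-y^*\|_1\ge C\theta'^{\,k}$ for all $k$. Hence no smaller universal constant can replace $\theta$ in (a) or (b).*

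**2.1 The Role of Inhibition.** The idea behind (a) is that inhibition acts twice. An error in $y_i$ disturbs neuron $i$, but the flow $y_i$ also destroys part of that disturbance. If $\eta$ and $\xi$ are the magnitudes of the relative errors in $y_i$ and $q_i$, the two effects combine in the proof into the expression $p\xi^{p-1}\eta-\xi^p$. Its maximum over $\xi$ is $(p-1)^{p-1}\eta^p$. The coefficient is below 1 for $1<p<2$, and it involves no parameter of the network.

## 3 Learning with the Contraction

Consider a stable open network and the cost

$$E=\tfrac12\sum_i\varphi_i(q_i-\tau_i)^2,\qquad \varphi_i,\tau_i\in[0,1].$$

As in Gelenbe (1993), a change in $w^\pm(i,j)$ changes $r(i)$ by the same amount. Put $F_i=q_iD(i)-N(i)$. The differential of $F$ with respect to $q$ is $dq\,J(q)$, where

$$J(q)=A+\operatorname{diag}(qW^-)+W^-\operatorname{diag}(q).$$

This matrix is invertible when all $q_i<1$, as the proof of Theorem 2(b) shows. Let $v$ be the column vector solving $J(q)v=g$, where $g_i=\varphi_i(q_i-\tau_i)$. Implicit differentiation of $F=0$ gives $\partial E/\partial w=-(\partial F/\partial w)v$ at $q=q^*$, that is,

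$$\frac{\partial E}{\partial w^+(i,j)}=q_i(v_j-v_i),\qquad \frac{\partial E}{\partial w^-(i,j)}=-q_i(v_i+q_jv_j).\tag{3.1}$$

This is Gelenbe's gradient in the adjoint form of Almeida (1987) and Pineda (1987). A learning step then runs as follows.

1. Set $y=0$.
2. Compute $x=Q(y)$, exactly or approximately, and replace $y$ by $xW^-$. Repeat until the error bound meets the required accuracy.
3. Solve $J(x)v=g$, with $g$ evaluated at $x$.
4. Take a descent step using 3.1, keeping the weights nonnegative.

**3.1 Complexity.** Equations 2.3 are the traffic equations of a possibly overloaded Jackson network, which can be solved exactly by the method of Goodman and Massey (1984). If the excitatory connections form an acyclic graph, one pass over them suffices, whatever the inhibitory feedback.

For the general case, let $m$ be $n$ plus the number of nonzero weights. Choose the unit of time so that

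$$\sum_i\,[a_i+\Lambda(i)]=1.\tag{3.2}$$

This does not change $q^*$, and it implies $S\le1\le H$. We count arithmetic operations and elementary functions on real numbers at unit cost.

We use the following known result (Ahmadinejad *et al.* 2019, Theorem 2, run with the solver of Cohen *et al.* 2018).

> Let $X=sI-P$ be an $n\times n$ matrix with $O(m)$ nonzero entries, where $P\ge0$ has spectral radius less than $s$ (a nonsingular M-matrix). Suppose a bound $\chi\ge s\max\{\|X^{-1}\|_1,\|X^{-1}\|_\infty\}$ is given. Then a linear system in $X$ or its transpose can be solved to relative Euclidean residual $\epsilon$ in an expected number $m\log^{O(1)}(n\chi/\epsilon)$ of operations.

The published guarantee on the residual is probabilistic. The form above follows by checking the residual and repeating after a failure.

**Theorem 2.** *Let an open network satisfying 3.2 be given, together with the bound $H$ and a number $\varepsilon\in(0,1]$. Put $L=2+\ln(nH/\varepsilon)$.*

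*(a) A vector $x\in[0,1]^n$ with $\|x-q^*\|_1\le\varepsilon$ can be computed from approximate solutions of $O(L^3)$ linear systems, each with matrix $A$ plus a nonnegative diagonal. The expected number of operations is $mL^{O(1)}$.*

*(b) Suppose also that $\delta>0$ is given and that $q_i^*\le1-\delta$ for all $i$. Then an expected number $m[L+\ln(1/\delta)]^{O(1)}$ of operations yields approximations to $q^*$ and $v$ from which 3.1 gives each partial derivative of $E$, to within $\varepsilon$, in constant time.*

For comparison, Gelenbe (1993) counts $O(n^3)$ operations for a matrix inversion, and $O(n^2)$ for each of an unspecified number of relaxation steps.

## Appendix: Contraction, Optimality, and Computation of Network Solutions

Throughout, the network is open. For $y\ge0$ write $M=A+\operatorname{diag}(y)$. A vector $q\in[0,1]^n$ solves 2.3 exactly when

$$(qM)_i\le\Lambda(i)\ \text{ for all } i,\quad\text{with equality whenever } q_i<1.\tag{A.1}$$

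**Lemma 1.** *Equations 2.3 have a unique solution $Q(y)$, and $Q$ is nonincreasing in $y$. Suppose that $x\in[0,1]^n$ and $\sigma\ge0$ satisfy*

$$(xM)_i\le\Lambda(i)+\sigma_i\ \text{ for all } i,\qquad (xM)_i\ge\Lambda(i)-\sigma_i\ \text{ whenever } x_i<1.$$

*Then $|x-Q(y)|\le\sigma A^{-1}$, and so $\|x-Q(y)\|_1\le H\|\sigma\|_1$. In particular, in the $\ell_1$ norm, $Q$ is $H$-Lipschitz in $(y,\Lambda)$ and $G$ is nonexpansive in $y$.*

**Proof.** Iterate the right side of 2.3 from $q=0$. The iterates increase to a solution $q$, and each of them is nonincreasing in $y$.

If $x_i>q_i$, then $q_i<1$, so $((x-q)M)_i\le\sigma_i$. If $x_i<q_i$, then $x_i<1$, so $((q-x)M)_i\le\sigma_i$. The off-diagonal entries of $M$ are nonpositive. Hence $(|x-q|M)_i\le\sigma_i$ in both cases, and also when $x_i=q_i$. Multiplying by $M^{-1}\geq 0$ gives $|x-q|\le\sigma M^{-1}\le\sigma A^{-1}$.

Taking $\sigma=0$ proves uniqueness. The solution for data $(y',\Lambda')$ satisfies the hypothesis with $\sigma=|y-y'|+|\Lambda-\Lambda'|$, which proves the Lipschitz bound. Nonexpansiveness of $G$ follows from $A^{-1}W^-\mathbf 1\le\mathbf 1$. □

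The next proof bounds a derivative and integrates it along a path, as in contraction analysis (Lohmiller and Slotine 1998). Young's and Jensen's inequalities are used as in the classical proof that Markov kernels are nonexpansive in $L^p$. The strict gain comes from the inhibition term.

**Proposition 1.** *For all $y,y'\ge0$, $d(G(y),G(y'))\le\theta\,d(y,y')$.*

**Proof.** By the continuity in Lemma 1, we may assume that $\Lambda$, $y$, and $y'$ are strictly positive. For $0\le s\le1$ define

$$y(s)=\big[(1-s)y^{1/p}+s\,y'^{\,1/p}\big]^p,\qquad q(s)=Q(y(s)),\qquad z(s)=q(s)W^-.$$

The functions $q_i(s)$ are Lipschitz and bounded away from zero. Each $z_i(s)$ either has the same two properties or vanishes identically, and we omit the vanishing coordinates of $z$ from the sums below.

Fix $s\in(0,1)$ at which $q$ is differentiable, as it is almost everywhere. Suppress $s$ from the notation, and put

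$$\xi_i=|\dot q_i|/q_i,\qquad \eta_i=|\dot y_i|/y_i,\qquad \zeta_i=|\dot z_i|/z_i .$$

We first claim that for every $i$,

$$(a_i+y_i)q_i\xi_i^p\le\sum_jq_jw^+(j,i)\,\xi_j^p+p\,q_iy_i\,\xi_i^{p-1}\eta_i.\tag{A.2}$$

If $q_i=1$, then $q_i$ is at a maximum, so $\xi_i=0$ and A.2 holds. If $q_i<1$, the equality

$$(a_i+y_i)q_i=\Lambda(i)+\sum_jq_jw^+(j,i)\tag{A.3}$$

holds in a neighborhood of $s$. Differentiating it and taking absolute values gives

$$(a_i+y_i)q_i\xi_i\le\sum_jq_jw^+(j,i)\,\xi_j+q_iy_i\eta_i.$$

Multiply by $p\xi_i^{p-1}$ and apply Young's inequality $p\xi_i^{p-1}\xi_j\le(p-1)\xi_i^p+\xi_j^p$. By A.3, the resulting term $(p-1)\xi_i^p\sum_jq_jw^+(j,i)$ is at most $(p-1)(a_i+y_i)q_i\xi_i^p$. Moving this to the left side proves A.2.

For fixed $\eta\ge0$, the function $p\xi^{p-1}\eta-\xi^p$ of $\xi\ge0$ is largest at $\xi=t\eta$, where its value is $t^t\eta^p=\theta^p\eta^p$. Subtract $q_iy_i\xi_i^p$ from both sides of A.2, and use this bound together with $q_i\le1$:

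$$a_iq_i\xi_i^p\le\sum_jq_jw^+(j,i)\,\xi_j^p+\theta^p\,y_i\eta_i^p .$$

Summing over $i$ gives

$$\sum_j(A\mathbf 1)_j\,q_j\xi_j^p\le\theta^p\sum_iy_i\eta_i^p.\tag{A.4}$$

Next, $\zeta_i\le\sum_j[q_jw^-(j,i)/z_i]\,\xi_j$, and the coefficients in brackets sum to 1. Jensen's inequality gives $z_i\zeta_i^p\le\sum_jq_jw^-(j,i)\xi_j^p$. Summing over $i$, and using $W^-\mathbf 1\le A\mathbf 1$ and A.4, we obtain

$$\sum_iz_i\zeta_i^p\le\theta^p\sum_iy_i\eta_i^p .$$

After division by $p^p$, this says that

$$\Big\|\frac{d}{ds}z(s)^{1/p}\Big\|_p\le\theta\,\Big\|\frac{d}{ds}y(s)^{1/p}\Big\|_p=\theta\,d(y(0),y(1)).$$

The function $z(s)^{1/p}$ is Lipschitz, so integration over $[0,1]$ completes the proof. □

**Proof of Theorem 1(a) and (b).** Part (a) is Proposition 1. The nonnegative orthant is complete under $d$, so $G$ has a unique fixed point $y^*$ by Banach's theorem. A vector $q$ solves 2.2 exactly when $q=Q(qW^-)$. In that case $qW^-$ is a fixed point of $G$, so $q=Q(y^*)$. Conversely, $Q(y^*)$ solves 2.2. The alternating bounds hold because $G$ is nonincreasing and $y^{(0)}\le y^*$.

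All values of $G$ lie in the box $0\le y\le\mathbf 1W^-$. For $y,y'$ in this box,

$$d(y,y')^p\le\|y-y'\|_1\le p\,S^{1-1/p}\,d(y,y').\tag{A.5}$$

Indeed, $|u-u'|^p\le|u^p-u'^{\,p}|\le p\max(u,u')^{p-1}|u-u'|$ for $u,u'\ge0$. Apply this with $u=y_i^{1/p}$ and $u'=y_i'^{\,1/p}$, sum over $i$, and use Hölder's inequality on the right.

Since $d(0,y^*)\le S^{1/p}$, we have $d(y^{(k)},y^*)\le S^{1/p}\theta^k$. Now A.5 gives the first bound in 2.4, and Lemma 1 gives the second. □

The extremal networks are excitatory chains with decreasing rates, in which inhibition is sent a fixed distance upstream.

**Proposition 2.** *Statement (c) of Theorem 1 holds.*

**Proof.** Take integers $c,n_0\ge1$ and a number $u\in(0,1)$. Put

$$n=n_0+c,\qquad \beta=t^{1/c}=e^{-p/c},\qquad \kappa=(1-\beta)\frac{ut}{1+ut}.$$

The nonzero weights and inputs are

$$w^+(i,i+1)=\beta^{i+1}\ \ (i<n),\qquad w^-(i+c,i)=\kappa\beta^i/u\ \ (i\le n_0),\qquad \Lambda(1)=u\beta.$$

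The firing rates are $r(i)=(1-\kappa)\beta^i$ for $i\le n_0$, and $r(i)=\beta^i$ for $i>n_0$.

The weights leaving neuron $i$ sum to at most $\beta^i[\beta+\kappa/(ut)]=(1-\kappa)\beta^i$, so 2.1 holds. The network is open because $W^+$ is strictly triangular. At $q=u\mathbf 1$ we have $N(i)=u\beta^i$ and $D(i)=\beta^i$. Hence $q^*=u\mathbf 1$, the network is stable, and $y_i^*=\kappa\beta^i$ for $i\le n_0$. The remaining coordinates of $y^*$, and of all the iterates, are zero.

Write $f_j=y_j/y_j^*-1$ for $j\le n_0$, and $f_j=0$ for $j>n_0$. Equations 2.3 become

$$q_j=\min\{1,\;q_{j-1}/(1+\kappa f_j)\},\qquad q_0=u,\tag{A.6}$$

and the relative error of $G(y)$ is $f_i'=q_{i+c}/u-1$ for $i\le n_0$.

By Theorem 1(b), the error $f^{(k)}$ of the $k$th iterate tends to zero, and its coordinates are either all nonnegative or all nonpositive. If $f$ has one sign and is nonzero, A.6 gives $q_n\ne u$, so $f'_{n_0}\neq0$. Thus $f^{(k)}\ne0$ for every $k$.

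For small $f$ no neuron saturates, and $f_i'=\prod_{j\le i+c}(1+\kappa f_j)^{-1}-1$. Regard $f^{(k)}$ as a column of length $n_0$, and let $T$ be the $n_0\times n_0$ matrix with $T_{ij}=\kappa$ for $j\le i+c$ and $T_{ij}=0$ otherwise. Since $f^{(k)}$ has one sign,

$$|f^{(k+1)}|\ge(1-o(1))\,T\,|f^{(k)}|\qquad(k\to\infty).$$

The matrix $T$ is irreducible. Multiplying by its positive left Perron vector shows that, for every positive $\theta'$ below the spectral radius $\rho(T)$, there is $C>0$ with $\|y^{(k)}-y^*\|_1\ge C\theta'^{\,k}$ for all $k$.

It remains to bring $\rho(T)$ close to $\theta$. Let $h\geq1$, $n_0=2ch+1$, and $i_0=ch+1$. Any nonnegative integers $g_1,\dots,g_h$ with sum $ch$ define a closed walk $i_l=i_{l-1}+c-g_l$. This walk stays in $\{1,\dots,n_0\}$ and uses only positive entries of $T$. Therefore

$$\rho(T)^h\ge(T^h)_{i_0i_0}\ge\kappa^h\binom{ch+h-1}{h-1}.$$

By Stirling's formula,

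$$\liminf_{h\to\infty}\rho(T)\ge\kappa\,\frac{(c+1)^{c+1}}{c^c}=(c+1)(1-e^{-p/c})\Big(1+\frac1c\Big)^c\frac{ut}{1+ut}.$$

As $c\to\infty$ and $u\to1$, the right side tends to $pet/(1+t)=et=\theta$. □

For Theorem 2 we need a fast way to evaluate $Q$. We use a power penalty and short-step Newton path following. Both are standard devices, and coordinatewise control of Newton steps is familiar from matrix scaling (Cohen *et al.* 2017). We claim no novelty for this subroutine, and prove it to keep the paper self-contained.

**Lemma 2.** *Assume 3.2. Let $y\ge0$ with $\|y\|_1\le1$, let $0<\gamma\le1/2$, and put $Z=nH/\gamma$. A vector $\hat x\in[0,1]^n$ with $\|\hat x-Q(y)\|_1\le\gamma$ can be computed from $O(\log^2Z)$ linear systems, with $O(m)$ further operations for each. Every matrix is $A$ plus a nonnegative diagonal. All entries and right sides are bounded by $Z^{O(1)}$, and residuals of size $Z^{-O(1)}$ are allowed.*

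**Proof.** Set

$$\alpha=\frac1{50},\qquad \bar K=1000Z^2,\qquad \mu=\frac1{4Z\bar K},\qquad \nu=\frac{\mu}{900H^2},\qquad \ell=\ln\frac2\nu,$$

and $b=\Lambda+\bar K\mu\mathbf 1$. Then $\|b\|_1\le9/8$, $\nu\le\alpha\mu/18$, and $1\le\ell\le17+5\ln Z$. For $x>0$ and $2\le K\le\bar K$, define

$$R(x,K)=xM+\nu x^K-b,\qquad \omega(x,K)=\nu x^K+\mu\mathbf 1.$$

We raise $K$ from 2 to $\bar K$ while maintaining

$$x>0,\qquad |R(x,K)|\le\alpha\,\omega(x,K).\tag{A.7}$$

Since $M\mathbf 1\ge0$, summing the coordinates in A.7 gives $(1-\alpha)\nu\sum_ix_i^K\le\|b\|_1+\alpha n\mu$. Thus A.7 implies

$$\nu x_i^K\le2,\quad\text{that is,}\quad K\ln x_i\le\ell.\tag{A.8}$$

*Initialization.* Find $x$ with $|xM-b|\le(\alpha\mu/2)\mathbf 1$. Then $xM>0$, so $x>0$. Also $\|x\|_1\le3H$, so $\nu x_i^2\le\alpha\mu/2$. Hence A.7 holds with $K=2$.

*Raising the exponent.* Let $K'=\min\{\bar K,\;K(1+\alpha/(2\ell))\}$, and write $R'=R(x,K')$ and $\omega'=\omega(x,K')$. If $x_i>1$, then A.8 gives $1\le x_i^{K'-K}\le e^{\alpha/2}\le1+\alpha$. If $x_i\le1$, then $|R_i'|\le\alpha(\nu+\mu)+\nu\le2\alpha\mu$. In both cases $|R'_i|\le2\alpha\omega'_i$.

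*Newton step.* Put $X=M+\operatorname{diag}(K'\nu x^{K'-1})$, and find $h$ with $|hX+R'|\le(\alpha\mu/2)\mathbf 1$. Then $|hX|\le\frac52\alpha\omega'$. Since $b\ge K'\mu\mathbf 1$,

$$xX=b+R'+(K'-1)\nu x^{K'}\ge(K'-1-2\alpha)\,\omega'\ge K'\omega'/3 .$$

As $X^{-1}\ge0$, it follows that $|h|\le(8\alpha/K')x$. In particular $x+h>0$. With $z_i=h_i/x_i$,

$$R_i(x+h,K')=(hX+R')_i+\nu x_i^{K'}\big[(1+z_i)^{K'}-1-K'z_i\big].$$

By Taylor's theorem and Bernoulli's inequality, the bracket has absolute value at most

$$32\alpha^2e^{8\alpha}\le\alpha(1-8\alpha)\le\alpha(1+z_i)^{K'}.$$

So A.7 holds for $(x+h,K')$.

We reach $\bar K$ after $O(\ell\ln\bar K)=O(\log^2Z)$ steps. By A.8, the diagonal added to $M$ never exceeds $3\bar K$, and the entries of the right sides are at most 2 in absolute value.

*Rounding.* At $K=\bar K$, put $\hat x=\min\{x,\mathbf 1\}$. By A.8, $0\le x_i-\hat x_i\le2\ell/\bar K$. By A.7,

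$$(xM)_i\le b_i+\alpha\mu\le\Lambda(i)+1/(2Z)\quad\text{for all } i,$$

and $(xM)_i\ge b_i-2\alpha\mu\ge\Lambda(i)$ whenever $x_i<1$. Hence Lemma 1 applies to $\hat x$ with $\sigma=\mathbf 1/(2Z)+|(x-\hat x)M|$. The absolute values of the entries of $M$ sum to at most 3, so

$$\|\hat x-Q(y)\|_1\le H\Big(\frac n{2Z}+\frac{6\ell}{\bar K}\Big)\le\frac\gamma2+\frac{6\ell\,\gamma}{1000Z}\le\gamma .\qquad\square$$

**Proof of Theorem 2.** (a) Put $\gamma=(\varepsilon/(20H))^2$ and $\tilde y^{(0)}=0$. Let $x^{(k)}$ be the approximation to $Q(\tilde y^{(k)})$ given by Lemma 2, and set $\tilde y^{(k+1)}=x^{(k)}W^-$. The vectors $\tilde y^{(k)}$ lie in the box of A.5, and $\|\tilde y^{(k+1)}-G(\tilde y^{(k)})\|_1\le\gamma$. By A.5 and Proposition 1,

$$d(\tilde y^{(k+1)},y^*)\le\gamma^{1/p}+\theta\,d(\tilde y^{(k)},y^*).$$

Since $1/(1-\theta)<5$ and $p<2$, we get $d(\tilde y^{(k)},y^*)\le\theta^k+5\sqrt\gamma$. Lemma 1 and A.5 now give

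$$\|x^{(k)}-q^*\|_1\le\gamma+pH(\theta^k+5\sqrt\gamma).$$

As $p<1.28$, this is at most $\varepsilon$ once $\theta^k\le\varepsilon/(2H)$, which takes $O(L)$ iterations. Each iteration uses $O(L^2)$ linear systems. Their matrices are nonsingular M-matrices whose inverses have row sums at most $H$ and column sums at most $nH$. The solver quoted in Section 3.1 therefore handles each of them in $mL^{O(1)}$ expected operations.

(b) For $q\in[0,1-\delta]^n$, write $J(q)=M+U$, where $M=A+\operatorname{diag}(qW^-)$ and $U=W^-\operatorname{diag}(q)$. Since $U\mathbf 1\le(1-\delta)M\mathbf 1$, the nonnegative matrix $M^{-1}U$ has row sums at most $1-\delta$. By the geometric series,

$$\begin{pmatrix}M&-U\\-U&M\end{pmatrix}$$

is a nonsingular M-matrix whose inverse has row sums at most $H/\delta$. It maps the column $(v,-v)$ to $(J(q)v,-J(q)v)$. Hence $J(q)$ is invertible, $\|J(q)^{-1}\|_\infty\le H/\delta$, and the quoted solver can be used for $J(q)v=g$.

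On $[0,1-\delta]^n$ we have $\|g\|_\infty\le1$, $\|g(q)-g(q')\|_\infty\le\|q-q'\|_1$, and $\|J(q)-J(q')\|_\infty\le2\|q-q'\|_1$. It follows that

$$\|v(q)\|_\infty\le H/\delta,\qquad \|v(q)-v(q')\|_\infty\le3(H/\delta)^2\|q-q'\|_1 .$$

Apply (a) with accuracy a sufficiently small absolute constant times $\varepsilon(\delta/H)^2$. Truncate the result at $1-\delta$, which cannot increase its error. Then solve the block system with a residual of that same size in each coordinate. The last two bounds show that both expressions in 3.1 are correct to within $\varepsilon$. □

**Remark.** Theorem 1(c) concerns the iteration of $G$, and is not a lower bound for all algorithms. For saturated networks, the results concern the flow equations 2.2; we prove no limit theorem for the potentials in that case.

## References

Ahmadinejad, A., Jambulapati, A., Saberi, A., and Sidford, A. 2019. Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications. *Proc. SODA*. arXiv:1810.02348.

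Almeida, L. B. 1987. A learning rule for asynchronous perceptrons with feedback in a combinatorial environment. *Proc. IEEE First International Conf. Neural Networks*, Vol. II, 609–618.

Chen, F., and Daskalakis, C. 2026. Computing fixed points of $\ell_1$-contractions in polynomial time. arXiv:2612.23939.

Cohen, M. B., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A. B., and Sidford, A. 2018. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *Proc. FOCS*. arXiv:1811.10722.

Cohen, M. B., Mądry, A., Tsipras, D., and Vladu, A. 2017. Matrix scaling and balancing via box constrained Newton's method and interior point methods. *Proc. FOCS*.

Fan, C., and Kim, J. 2026. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066.

Fourneau, J.-M. 1991. Computing the steady-state distribution of networks with positive and negative customers. *Proc. 13th IMACS World Congress on Computation and Applied Mathematics*.

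Gelenbe, E. 1989. Random neural networks with negative and positive signals and product form solution. *Neural Comp.* 1, 502–510.

Gelenbe, E. 1990. Stability of the random neural network model. *Neural Comp.* 2, 239–247.

Gelenbe, E. 1993. Learning in the recurrent random neural network. *Neural Comp.* 5, 154–164.

Gelenbe, E., and Schassberger, R. 1992. Stability of product form G-networks. *Probab. Eng. Inform. Sci.* 6, 271–276.

Goodman, J. B., and Massey, W. A. 1984. The non-ergodic Jackson network. *J. Appl. Probab.* 21, 860–869.

Lohmiller, W., and Slotine, J.-J. E. 1998. On contraction analysis for non-linear systems. *Automatica* 34, 683–696.

Matusita, K. 1967. On the notion of affinity of several distributions and some of its applications. *Ann. Inst. Statist. Math.* 19, 181–192.

Meini, B., and Nesti, T. 2017. On the solution of a rational matrix equation arising in G-networks. *Calcolo* 54, 919–941.

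Pineda, F. J. 1987. Generalization of backpropagation to recurrent and higher order neural networks. In *Neural Information Processing Systems*, D. Z. Anderson, ed., p. 602. American Institute of Physics.
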